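# PRECISION THRESHOLDS FOR AVERAGED STOCHASTIC APPROXIMATION WITH UNREGULARIZED DERIVATIVE ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polyak-Ruppert averaging and Newton-type gains are known to work together in stochastic approximation (SA) when the Jacobian estimate stays away from singular matrices. We ask what happens when a fresh central-difference estimate, of nondecreasing precision $m_n$, is simply inverted at step $n$. Let $\lambda$ be the largest eigenvalue of the Polyak-Ruppert covariance and $r$ its multiplicity. For affine root-finding problems with Gaussian noise, in every dimension, the iterates converge in probability whenever $m_n\to\infty$. Their average, however, tends to infinity in probability if $m_n\le(2-\delta)\lambda\log\log n$ for some $\delta>0$, and is consistent if $m_n\ge(2+\delta)\lambda\log\log n$. Among precisions growing at least logarithmically, the usual central limit theorem holds exactly when $m_n-\lambda(\log n+r\log\log n)\to+\infty$. Otherwise the error has an explicit Cauchy component. Under further conditions on the problem and the design, this second threshold extends to nonlinear functions and to non-Gaussian noise with an exponentially bounded density.

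## 1 INTRODUCTION

We consider the problem, going back to Robbins and Monro (1951), of finding the zero $z^*$ of a function $h:\mathbb R^q\to\mathbb R^q$ that is observed through a noisy simulation. A natural method takes damped Newton steps and averages them:

$$Z_n=Z_{n-1}-\gamma_nA_n^{-1}\tilde h_n,\qquad Y_n=\frac1{n+1}\sum_{k=0}^nZ_k.\tag{1}$$

Here $\tilde h_n$ is a noisy observation of $h(Z_{n-1})$, the matrix $A_n$ estimates the Jacobian at $Z_{n-1}$, and $\gamma_n=\gamma n^{-\alpha}$ with $1/2<\alpha<1$. The benchmark is the central limit theorem (CLT) of Ruppert (1988) and Polyak and Juditsky (1992):

$$\sqrt n(Y_n-z^*)\xrightarrow{D}N(0,\Sigma),\qquad \Sigma=H^{-1}\Gamma H^{-T},\tag{2}$$

where $H=\nabla h(z^*)$ and $\Gamma$ is the noise covariance.

Hashemi and Pasupathy (2012) studied the joint use of averaging and derivative estimates in (1). Their conditions for (2) include consistency of $A_n$, a bound on $\mathbb E\|A_n^{-1}\|^2$, and a matrix form of regular variation. Boyer and Godichon-Baggioni (2023) obtain (2) for almost surely convergent estimates with controlled eigenvalues and either a polynomial rate or a running-average form. An and Huo (2026) need no limit for $A_n$, but require boundedness and increments of order $n^{-b}$ with $b>(1+\alpha)/2$.

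These conditions all exclude the plainest choice, which is to difference a modest number of simulation runs at the current point and invert the result. With Gaussian noise that inverse has no mean, as is familiar from ratios of normal variables (Fieller 1932). The usual responses are to pool and modify the estimates (Spall 2000), or to sample enough for a concentration inequality to apply (Roosta-Khorasani and Mahoney 2019). We know of no work that determines when such precautions are needed in (1). This leads to two questions.

Q.1 Is consistency of an unregularized derivative estimate enough for $Z_n$ and $Y_n$ to converge?

Q.2 Exactly how precise must the estimate be for (2) to hold, and what replaces (2) otherwise?

Say that $A_n$ has *precision* $m_n$ if the errors in its columns have covariance $\Gamma/m_n$. Let $\lambda$ be the largest eigenvalue of $\Sigma$, with multiplicity $r$. For affine $h$, Gaussian noise and $m_n\uparrow\infty$, Theorem 1 shows that $Z_n\to z^*$ in probability. Theorems 2 and 3 give the following picture for the average.

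| Precision | Behavior of $Y_n-z^*$ |
|---|---|
| $\limsup m_n/\log\log n<2\lambda$ | tends to infinity in probability |
| $\liminf m_n/\log\log n>2\lambda$ | tends to zero in probability |
| $m_n=2\beta\lambda\log n$, $0<\beta<1/2$ | Cauchy limit at scale $n^{-\beta}(\log n)^{r/2}$ |
| $m_n=\lambda(\log n+r\log\log n+x)$ | normal plus Cauchy limit at scale $n^{-1/2}$ |
| $m_n-\lambda(\log n+r\log\log n)\to+\infty$ | the CLT (2) |

Thus averaging can turn a convergent sequence into a divergent one, even with Gaussian noise and a consistent derivative estimate. On the other hand, logarithmic precision suffices for (2), although $A_n$ then fails to converge almost surely. Neither threshold depends on $\gamma$ or $\alpha$. Theorem 3 also covers a class of nonlinear $h$ when $\liminf m_n/\log n>2(1-\alpha)\lambda$, a range that contains the second threshold. Theorem 4 extends that threshold to a class of light-tailed noises.

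The closest negative results are of a different kind. Godichon-Baggioni and Tarrago (2023, Appendix F) give an unregularized stochastic Newton iteration that fails to converge in mean square. Hodgkinson and Mahoney (2021) show that multiplicative noise, including that of stochastic Newton steps, produces heavy tails at a fixed step size, by the mechanism of Kesten (1973). Wang et al. (2021) derive stable limits for averages when the observations have infinite variance. In our setting the steps vanish and the observations have all moments.

Sections 2.1 and 2.2 give the assumptions and the law of the gain. Sections 2.3 and 2.4 answer Q.1, and Section 2.5 answers Q.2. Section 3 concludes.

## 2 MAIN RESULTS

In (1), $\tilde h_n=h(Z_{n-1})+\varepsilon_n$ comes from one simulation call. To form column $j$ of $A_n$, we average $N_n$ new calls at each of the points $Z_{n-1}\pm c_ne_j$, take the difference, and divide by $2c_n$. The precision is therefore $m_n=2N_nc_n^2$. The point $Z_0$ and the sequences $N_n,c_n$ are deterministic.

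### 2.1 Assumptions and Notation

*C*.1 $h(z^*)=0$, the Jacobian $\nabla h$ is Lipschitz, and $\nabla h$ and $(\nabla h)^{-1}$ are bounded.

*C*.2 For some $\rho>0$ and all $z$, $(z-z^*)^T\nabla h(z)^{-1}h(z)\ge\rho|z-z^*|^2$.

*C*.3 $\gamma_n=\gamma n^{-\alpha}$ with $\gamma>0$ and $1/2<\alpha<1$.

*C*.4 $m_n$ is nondecreasing and $c_n$ is nonincreasing. If $h$ is not affine, $m_nc_n\to0$.

*C*.5 The errors of all simulation calls are independent $N(0,\Gamma)$ vectors, with $\Gamma$ positive definite.

Every affine $h$ with invertible $H$ satisfies *C*.1 and *C*.2, with no Hurwitz condition. Assumption *C*.2 is a noise-free version of the fourth assumption of Hashemi and Pasupathy (2012). The last part of *C*.4 controls the differencing bias.

Let $\lambda=\lambda_1=\dots=\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_q$ be the eigenvalues of $\Sigma$, and let $\Pi$ be the orthogonal projection onto the top eigenspace. Let $\bar\lambda=\sup_z\|\nabla h(z)^{-1}\Gamma^{1/2}\|^2$, so that $\bar\lambda=\lambda$ for affine $h$. Writing $\omega_j$ for the volume of the unit ball of $\mathbb R^j$, with $\omega_0=1$, define

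$$\kappa=\frac{\sqrt\lambda\,\omega_{r-1}}{(2\pi)^{(r-1)/2}}\prod_{i>r}\Big(1-\frac{\lambda_i}\lambda\Big)^{-1/2},\qquad p(m)=\kappa\Big(\frac m\lambda\Big)^{r/2}e^{-m/(2\lambda)},\qquad p_n=p(m_n).$$

Multiplying all simulation outputs by $\Gamma^{-1/2}$ leaves (1) unchanged. In the proofs we therefore take $\Gamma=I$ and $z^*=0$. Then

$$A_k=J_k(Z_{k-1})+m_k^{-1/2}W_k,\qquad J_k(x)e_j=\frac12\int_{-1}^1\nabla h(x+sc_ke_j)e_j\,ds,$$

where $W_k$ has independent standard normal entries. Write $G_k=A_k^{-1}$. Put $d_k=0$ if $h$ is affine, and $d_k=\min(|Z_{k-1}|^2,1)$ otherwise.

The symbols $\mathbb E_{k-1},\mathbb P_{k-1}$ denote conditioning on the first $k-1$ steps. The positive constants $c,C$ may change from line to line. In one-step estimates, $o(\cdot)$ refers to $k\to\infty$ and is uniform in $Z_{k-1}$.

### 2.2 The Law of the Estimated Gain

Let $\mathrm{vol}(A,v^\perp)$ be the factor by which $A$ multiplies $(q-1)$-dimensional volume on $v^\perp$, taken as 1 if $q=1$. The conditioning in the next proof is that of Sankar, Spielman, and Teng (2006), and part (c) is a computation of Kac-Rice type.

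**Lemma 1** Let $A=J+m^{-1/2}W$, where $W$ has independent standard normal entries. Let $|w|=1$ and $R=1/|A^{-T}w|$. Then $R$ has a density $f_w$ on $[0,\infty)$, and the following hold.

(a) $f_w\le\sqrt m$, and $e^{-mx^2/2}\le f_w(x)/f_w(0)\le e^{m\|J\|x}$.

(b) For $0\le s<t$, $\big|\mathbb E[A^{-T}w;\,s<1/R\le t]\big|\le m\|J\|\,\mathbb P(1/R>s)$.

(c) With $D(v)=\mathbb E\,\mathrm{vol}(A,v^\perp)$,
$$f_w(0)=\Big(\frac m{2\pi}\Big)^{q/2}\int_{|v|=1}|w^Tv|\,e^{-m|Jv|^2/2}D(v)\,dv.$$

*Proof.* Let $\nu$ be a unit normal to $A(w^\perp)$, chosen as a function of $A|_{w^\perp}$. It is independent of $Aw$, and $A^{-T}w=\nu/X$ with $X=\nu^TAw$. Given $\nu$, the variable $X$ is $N(a,1/m)$ with $a=\nu^TJw$. If $\phi$ is the $N(0,1/m)$ density, then

$$\phi(x-a)+\phi(x+a)=2\phi(a)e^{-mx^2/2}\cosh(m\,a\,x).$$

Averaging over $\nu$ gives (a). The difference $\phi(x-a)-\phi(x+a)$ equals this sum times $\tanh(m\,a\,x)$. Since $|\tanh(m\,a\,x)|/x\le m\|J\|$, (b) follows.

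Given $A|_{w^\perp}$, the density of $X$ at zero is the integral of the density of $Aw$ over the hyperplane $\{-Ax:x\in w^\perp\}$. Hence

$$\tfrac12f_w(0)=\int_{w^\perp}\big(\text{density of }A(w+x)\text{ at }0\big)\;\mathbb E\big[\mathrm{vol}(A,w^\perp)\mid A(w+x)=0\big]\,dx.$$

Substitute $v=(w+x)/|w+x|$, which ranges over a hemisphere, with $dx=(w^Tv)^{-q}dv$. The density in the integrand is $(w^Tv)^q(m/2\pi)^{q/2}e^{-m|Jv|^2/2}$. When $Av=0$ we have $\mathrm{vol}(A,w^\perp)=(w^Tv)\,\mathrm{vol}(A,v^\perp)$. Since $A|_{v^\perp}$ is independent of $Av$, (c) follows. □

In particular $f_w(0)>0$, so $\mathbb E\|A^{-1}\|=\infty$ at every precision.

We now evaluate (c). Fix $\tau\in(0,1)$, to be chosen small in each proof. Jensen's inequality, applied to the wedge product of independent columns, gives $D(v)\ge\mathrm{vol}(J,v^\perp)=|\det J|\,|J^{-T}v|$. The difference tends to zero as $m\to\infty$, uniformly for bounded $J$.

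On the unit sphere, $|Hv|^2=v^T\Sigma^{-1}v$ has minimum $1/\lambda$, attained on the range of $\Pi$. Restricting the integral in (c) to the open set $\{|Hv|^2<(1+\tau/2)/\lambda\}$ gives, uniformly in $w$,

$$f_w(0)\ge c\,e^{-(1+\tau/2)m/(2\lambda)}\qquad(J=H,\ m\ge m_1).\tag{3}$$

Next let $m\to\infty$ with $m\|J-H\|\to0$, and apply Laplace's method. On the minimizing sphere, $D\to|\det H|\sqrt\lambda$ and $|w^Tv|$ integrates to $2\omega_{r-1}|\Pi w|$. Each normal direction $i>r$ contributes the factor $[2\pi/(m(\lambda_i^{-1}-\lambda^{-1}))]^{1/2}$. Thus, uniformly in $w$,

$$f_w(0)=\sqrt{2/\pi}\;p(m)\,\big(|\Pi w|+o(1)\big).\tag{4}$$

For the rest of this subsection suppose $m_k\to\infty$. Write $f_{k,w}$ for the density when $J=J_k(Z_{k-1})$ and $m=m_k$. If $d_k\le m_k^{-4}$, then (4) applies by *C*.4. In all cases $m_k|Jv|^2\ge m_k/\bar\lambda-o(1)$, so (c) gives $f_{k,w}(0)\le Cm_k^{q/2}e^{-m_k/(2\bar\lambda)}$. Together these yield

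$$\big|f_{k,w}(0)-\sqrt{2/\pi}\,p_k|\Pi w|\big|\le o(p_k)+Cm_k^{4+q/2}e^{-m_k/(2\bar\lambda)}d_k.\tag{5}$$

Set $u_k=e^{-(1-\tau)m_k/(2\lambda)}$ and $\bar u_k=e^{-(1-\tau)m_k/(2\bar\lambda)}$. Choose $T>2\sqrt{\bar\lambda}$ so large that $\sqrt q\,\|J_k(x)\|/T\le\tau/(4\bar\lambda)$ for all $k,x$. If $\|G_k\|>t$, some row of $G_k$ is longer than $t/\sqrt q$. So Lemma 1(a) and (5) give

$$\mathbb P_{k-1}(\|G_k\|>t)\le C(u_k+\bar u_kd_k)/t\qquad(t\ge T).\tag{6}$$

Finally, let $g(A)=A^{-1}\min\{1,(2-\|A^{-1}\|/T)_+\}$, with $g(A)=0$ for singular $A$. This map is bounded and Lipschitz. Hence

$$K_k(x):=\mathbb E\,g\big(J_k(x)+m_k^{-1/2}W\big)$$

is Lipschitz in $(x,c_k,m_k^{-1/2})$ and converges to $\nabla h(x)^{-1}$ uniformly in $x$.

### 2.3 Behavior of the Fast Timescale Iterates

For the sequence $Z_n$, consistency of the derivative estimate is enough, however slow.

**Theorem 1** Under *C*.1–*C*.5, if $m_n\to\infty$, then $\mathbb E|Z_n-z^*|^{1/2}\to0$.

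*Proof.* Write $x=Z_{k-1}$. Let $B$ be $G_k$ with every row longer than $1/\gamma_k$ replaced by zero. By (6),

$$\mathbb E_{k-1}\|B\|^2\le C(1+\bar u_k/\gamma_k),\qquad\mathbb E_{k-1}\|G_k-B\|^{1/2}\le C\bar u_k\gamma_k^{1/2}.$$

By Lemma 1(b), rows with length in $(T,1/\gamma_k]$ contribute $O(m_k\bar u_k)=o(1)$ to $\mathbb E_{k-1}B$. The remaining part of $B$ is bounded and equals $g(A_k)$ when $\|G_k\|\le T$. Therefore $\mathbb E_{k-1}B=\nabla h(x)^{-1}+o(1)$.

Let $\langle x\rangle=(1+|x|^2)^{1/2}$ and $V(x)=\langle x\rangle^{1/2}-1$. Concavity of $s\mapsto(1+s)^{1/4}$ and Hölder continuity of $V$ give

$$V(x+y+y')\le V(x)+\tfrac14\langle x\rangle^{-3/2}(2x^Ty+|y|^2)+|y'|^{1/2}.$$

Take $y=-\gamma_kB\tilde h_k$ and $y'=-\gamma_k(G_k-B)\tilde h_k$. Using *C*.2, $|h(x)|\le C|x|$ and $|x|^2\langle x\rangle^{-3/2}\ge V(x)$, we obtain

$$\mathbb E_{k-1}V(Z_k)\le\big(1-\rho\gamma_k/2+o(\gamma_k)\big)V(Z_{k-1})+o(\gamma_k).$$

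Each $\mathbb EV(Z_k)$ is finite by Lemma 1(a). Since $\sum\gamma_k=\infty$, it follows that $\mathbb EV(Z_k)\to0$. □

### 2.4 Consistency and Divergence of the Slow Timescale Iterates

The averaged sequence needs more.

**Theorem 2** Assume *C*.1–*C*.5.

(i) If $\liminf m_n/\log\log n>2\bar\lambda$, then $Y_n\to z^*$ in probability.

(ii) Let $h$ be affine, and let $\limsup m_n/\log\log n=2\theta\lambda$ with $\theta<1$. For every unit vector $w$ and every $\delta\in(0,1-\theta)$,
$$\mathbb P\big(|w^T(Y_n-z^*)|>\exp((\log n)^\delta)\big)\to1.$$
If $m_n$ is bounded, $\exp((\log n)^\delta)$ can be replaced by a positive power of $n$.

We first introduce a truncation, which is used again in Section 2.5. Fix a large $k_0$, and for $k>k_0$ replace $G_k$ in (1) by $G_k1\{\|G_k\|\le k^2\}$. By (6), this *truncated iteration* agrees with the original forever with probability at least $1-C/k_0$. It therefore suffices to prove convergence in probability for each truncated iteration, conditionally on its first $k_0$ steps. Constants may depend on those steps.

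The truncated gain has the form $g(A_k)+U_k$, where by (6)

$$\mathbb E_{k-1}\|U_k\|\le C(u_k+\bar u_kd_k)\log k.\tag{7}$$

Put $v_k=u_{\lceil k/2\rceil}\log k$ and $F_\ell(x)=\sqrt{\ell^2+|x|^2}-\ell$. Note that $\frac13\min(|x|^2/\ell,|x|)\le F_\ell(x)\le|x|\le F_\ell(x)+\ell$.

**Lemma 2** Suppose $\bar u_k\log k\to0$. For $0<\ell\le1$, $y>0$ and $k_0\le j\le n$, the truncated iteration satisfies

$$\mathbb EF_\ell(Z_j)\le C(\gamma_j/\ell+v_j),\qquad \mathbb E|Z_j|\le C(\sqrt{\gamma_j}+v_j),\tag{8}$$

$$\mathbb P\Big(\max_{j\le k\le n}F_\ell(Z_k)>y\Big)\le\frac Cy\Big[\frac{\gamma_j}\ell+v_j+\sum_{k=j+1}^n\gamma_k\Big(\frac{\gamma_k}\ell+v_k\Big)\Big].\tag{9}$$

*Proof.* By concavity and the Lipschitz property,

$$F_\ell(x+y'+y'')\le F_\ell(x)+\frac{2x^Ty'+|y'|^2}{2\sqrt{\ell^2+|x|^2}}+|y''|.$$

Take $x=Z_{k-1}$, $y'=-\gamma_kg(A_k)\tilde h_k$ and $y''=-\gamma_kU_k\tilde h_k$. For large $k$, *C*.2 bounds the conditional mean of the fraction by $-c\gamma_kF_\ell(x)+C\gamma_k^2/\ell$. For the last term use (7) and

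$$(u_k+\bar u_kd_k)(1+|x|)\le2u_k+12\bar u_kF_\ell(x).$$

Since $\bar u_k\log k\to0$, we get, for $k>k_0$,

$$\mathbb E_{k-1}F_\ell(Z_k)\le(1-c\gamma_k)F_\ell(Z_{k-1})+C\gamma_k(\gamma_k/\ell+u_k\log k).$$

With $\ell=1$ this shows $\sup_k\mathbb E|Z_k|<\infty$. Now iterate from $\lceil j/2\rceil$ to $j$. The initial term is $O(e^{-cj^{1-\alpha}})$, which gives the first bound in (8). The second follows on taking $\ell=\sqrt{\gamma_j}$.

Adding $C\sum_{i=k+1}^n\gamma_i(\gamma_i/\ell+v_i)$ to $F_\ell(Z_k)$ produces a nonnegative supermartingale. Its maximal inequality gives (9). □

*Proof of Theorem 2(i).* For small $\tau$ we have $\bar u_k\log k\to0$. Then (8) gives $\mathbb E|Z_k|\to0$, and hence $\mathbb E|Y_n|\to0$, for each truncated iteration.

*Proof of Theorem 2(ii).* We work with the original iteration, and show that several nearly singular estimates occur close enough together for their effects to multiply.

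Here the $G_k$ are independent of each other and of the $\varepsilon_k$. Fix $n$ and define, backwards in time,

$$x_n=w,\qquad x_{k-1}=w+x_k-\gamma_kH^TG_k^Tx_k.$$

Then $x_k^TZ_k=(x_{k-1}-w)^TZ_{k-1}-\gamma_kx_k^TG_k\varepsilon_k$. Summing over $k$ gives

$$(n+1)w^TY_n=x_0^TZ_0-\sum_{k=1}^n\gamma_kx_k^TG_k\varepsilon_k.$$

Given all the $G_k$, this is normal with standard deviation at least $Q=\max_k\gamma_k|G_k^Tx_k|$. It remains to show that $Q$ is much larger than $n$.

Reveal $G_n,G_{n-1},\dots$ in turn, over the indices $k>n/2$. There $\gamma_n\le\gamma_k\le2\gamma_n$ and $m_k\le m_n$. The bounds below hold conditionally on whatever has already been revealed. Let $b=\lfloor\mu/(m_n\gamma_n)\rfloor$, where $\mu>0$ is a small constant. Then $b\to\infty$ and $\log(n/b)\sim(1-\alpha)\log n$.

*Fluctuations.* Suppose $|y_k|\le1$ and $y_k$ depends only on $G_{k+1},\dots,G_n$. We claim that, with probability at least $3/4$, all partial sums of $\gamma_kH^TG_k^Ty_k$ over the next $b$ steps have length at most $1/8$.

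Discard a term when $|G_k^Ty_k|>|y_k|/\gamma_n$. By Lemma 1(a), the probability of discarding any term is $O(b\gamma_n\sqrt{m_n})$, and so is the sum of the conditional variances of the retained terms. By Lemma 1(b) with $s=0$, the lengths of their conditional means sum to $O(b\gamma_nm_n)$. All three quantities are $O(\mu)$, so Doob's inequality proves the claim for small $\mu$.

*Start.* With probability at least $3/4$, $|x|$ is at least $b/4$ at some time within the next $b$ steps. Indeed, apply the claim with $y_k=(4x_k/b)1\{|x_k|<b/4\}$. If $|x|$ stayed below $b/4$ on the resulting event, its final value would be at least $b-b/4-b/32$, a contradiction.

*Stages.* Suppose $|x|=X\ge b/4$. A *stage* runs until $|x|$ leaves $[X/2,2X]$ or $\lfloor b/16\rfloor$ steps have passed. Its *factor* is the final value of $|x|/X$. Apply the claim with $y_k=x_k/(2X)$ during the stage. With probability at least $3/4$, the displacement never exceeds $b/16+X/4\le X/2$, so the stage runs its full length.

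Let $t\ge2$. At any step of the stage, $|x_{k-1}|>tX$ holds provided

$$|x_k|/|G_k^Tx_k|<\gamma_n/\big(2\sqrt\lambda\,(t+3)\big).$$

By Lemma 1(a) and (3), this has conditional probability at least $c\gamma_nt^{-1}e^{-(1+\tau/2)m_n/(2\lambda)}$. Such a jump ends the stage, so we may sum over its steps. Since $b\gamma_n\ge c/m_n$, we obtain

$$\mathbb P(\text{factor}>t)\ge\eta/t\quad\text{for all }t\ge1,\qquad \eta:=c\,e^{-(1+\tau)m_n/(2\lambda)}\le1.\tag{10}$$

*Trials.* Put $M=\lfloor\eta e^{-2}\log(n/b)\rfloor$ and $y=\log(n/b)+M$. A *trial* consists of a start followed by $M+2$ stages. It is abandoned if the start fails or a factor is at most 1. It succeeds if the first $M+1$ factors have product above $e^y$ and the last factor exceeds 4.

By (10), each log-factor conditionally dominates a variable that is standard exponential with probability $\eta$ and $-\infty$ otherwise. A sum of $M+1$ independent standard exponentials exceeds $y$ with probability at least $e^{-y}y^M/M!$. Also $\eta y\ge e^2M$. So a trial succeeds with probability at least

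$$\frac3{16}\,\eta^2e^{-y}\frac{(\eta y)^M}{M!}\ \ge\ \frac18\,\eta^2\,\frac bn\,e^M.$$

A trial takes at most $(M+2)b$ steps, so for large $n$ there is room for at least $n/(3(M+2)b)$ trials. They all fail with probability at most

$$\exp\big(-\eta^2e^M/(24(M+2))\big).$$

For small $\tau$ we have $\eta\ge c/\log n$ and $M/(\log n)^\delta\to\infty$, so this tends to zero.

The last step of a successful trial moves $|x|$ from at most $2X$ to more than $4X$, where $X\ge be^y/4$. Hence $Q\ge X/\|H\|\ge ne^M/(4\|H\|)$. Conditional normality now gives

$$\mathbb P(|w^TY_n|\le e^{M/2})\le o(1)+Ce^{-M/2}\to0.$$

If $m_n$ is bounded, then $M\ge c\log n$, which proves the last assertion. □

### 2.5 Weak Convergence of the Slow Timescale Iterates

Let $\mathcal C$ be the Cauchy vector with characteristic function $e^{-|\Pi\xi|}$. It is supported on the top eigenspace of $\Sigma$. Put $S_n=\sum_{k\le n}p_k$ and $a_n=\sqrt n+S_n$. The next theorem says that $Y_n-z^*$ behaves like the independent sum of $n^{-1/2}N(0,\Sigma)$ and $(S_n/n)\,\mathcal C$.

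**Theorem 3** Assume *C*.1–*C*.5 and

$$\liminf\frac{m_n}{\log n}>\begin{cases}0&\text{if }h\text{ is affine},\\2(1-\alpha)\lambda&\text{otherwise}.\end{cases}\tag{11}$$

Then, for every $\xi\in\mathbb R^q$,

$$\mathbb E\exp\Big(\frac{i\,n\,\xi^T(Y_n-z^*)}{a_n}\Big)=\exp\Big(-\frac n{2a_n^2}\xi^T\Sigma\xi-\frac{S_n}{a_n}|\Pi\xi|\Big)+o(1).\tag{12}$$

In particular, under these assumptions:

(i) The CLT (2) holds if and only if $m_n-\lambda(\log n+r\log\log n)\to+\infty$.

(ii) If $m_n=\lambda(\log n+r\log\log n+x)+o(1)$, then $\sqrt n(Y_n-z^*)\xrightarrow{D}N(0,\Sigma)+2\kappa e^{-x/2}\mathcal C$, with independent summands.

(iii) If $m_n=2\beta\lambda\log n+o(1)$ with $\beta<1/2$, then
$$\frac{n^\beta}{(\log n)^{r/2}}(Y_n-z^*)\xrightarrow{D}\frac{\kappa(2\beta)^{r/2}}{1-\beta}\,\mathcal C.$$

*Proof.* Choose $\beta_0>0$ with $2\beta_0\lambda<\liminf m_n/\log n$, and with $\beta_0>1-\alpha$ if $h$ is not affine. Choose $\delta>0$ smaller than $\beta_0$, $\alpha-\frac12$ and $\frac{1-\alpha}2$. If $h$ is not affine, also require $\delta<\alpha+\beta_0-1$. Then choose $\tau<\delta$ so small that $v_k=O(k^{-\beta_0})$. Lemma 2 applies.

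We have $u_j\le Cp_j^{1-\tau}$. This is at most $Cj^\tau(p_j+1/j)$, and also at most $Cp_j^\alpha$. Since $p_j$ is eventually nonincreasing, $jp_j\le CS_j$. Using $n\le a_n^2$, we conclude that

$$\sum_{k\le n}k^{-\delta}v_k=o(a_n),\qquad\sum_{k\le n}v_k=O(a_n^{1+2\delta}),\qquad\max_{k\le n}k^\alpha v_k=O(a_n^\alpha\log n).\tag{13}$$

Steps 1 and 2 concern the truncated iteration.

*Step 1: $\sum_{k\le n}|Z_k|^2$ is $o_p(a_n^2)$, and is $o_p(a_n)$ if $h$ is not affine.*

By (9) with $\ell=1$, $\max_{k\le n}|Z_k|=O_p(1+\sum_{k\le n}\gamma_kv_k)$. Splitting the sum at $k=a_n$ and using (13) bounds this by $O_p(a_n^{1-\alpha+2\delta})$. By (8) and (13), $\sum_{k\le n}|Z_k|=O_p(a_n^{2-\alpha})$. The product of the two bounds is $o_p(a_n^2)$, because $\delta<\alpha-\frac12$.

Now let $h$ be non-affine. By (9) with $\ell=j^{-\delta}$,

$$\mathbb P\Big(\max_{j\le k\le2j}|Z_k|>j^{-\delta}\Big)\le C\big(j^{1-2\alpha+2\delta}+j^{1-\alpha-\beta_0+\delta}\big).$$

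This is summable over dyadic $j$, so almost surely $|Z_k|\le2k^{-\delta}$ for all large $k$. By (8) with $\ell=2k^{-\delta}$,

$$\mathbb E\big[|Z_k|^2;\,|Z_k|\le\ell\big]\le3\ell\,\mathbb EF_\ell(Z_k)\le C(\gamma_k+k^{-\delta}v_k).$$

These bounds sum to $o(a_n)$ by (13).

*Step 2: linearization.* We use the summation by parts found in Hashemi and Pasupathy (2012), but apply it to the deterministic matrices $K_k(0)$ instead of the random gains.

Let $L_k=(K_k(0)H)^{-1}$, with $L_k=I$ for the finitely many $k$ where this is undefined. Then $L_k\to I$, and $\sum\|L_{k+1}-L_k\|<\infty$ because $c_k$ and $m_k$ are monotone. For $k>k_0$, with $G_k$ denoting the truncated gain,

$$Z_{k-1}=\gamma_k^{-1}L_k(Z_{k-1}-Z_k)-L_kG_k\varepsilon_k-L_k(\Delta_k^1+\Delta_k^2+\Delta_k^3),$$

where

$$\begin{aligned}
\Delta_k^1&=K_k(Z_{k-1})h(Z_{k-1})-K_k(0)HZ_{k-1},\\
\Delta_k^2&=\big(g(A_k)-K_k(Z_{k-1})\big)h(Z_{k-1}),\\
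\Delta_k^3&=U_kh(Z_{k-1}).
\end{aligned}$$

Sum over $k_0<k\le n$. By summation by parts, (8) and (13), the first sum on the right has expected length at most

$$C\log n\,\max_{k_0\le k\le n}k^\alpha\,\mathbb E|Z_k|=O(a_n^\alpha\log^2n)=o(a_n).\tag{14}$$

Each of the three error sums is $o_p(a_n)$, as follows.

- $\Delta_k^1$ vanishes for affine $h$ and is $O(|Z_{k-1}|^2)$ otherwise, so Step 1 applies.
- The $L_k\Delta_k^2$ are martingale differences bounded by $C|Z_{k-1}|$. Step 1 and Lenglart's inequality apply.
- By (7), $\mathbb E_{k-1}|\Delta_k^3|\le Cv_k|Z_{k-1}|+C|Z_{k-1}|^2$, with the last term absent for affine $h$. Since $\mathbb E|Z_{k-1}|\le Ck^{-\delta}$, these conditional means sum to $o_p(a_n)$ by (13) and Step 1. Lenglart's inequality applies again.

Letting $k_0\to\infty$, we find that the original iteration satisfies

$$nY_{n-1}=-\sum_{k\le n}L_kG_k\varepsilon_k+o_p(a_n),\qquad\sum_{k\le n}d_k=o_p(a_n).\tag{15}$$

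*Step 3: the leading sum.* Fix $\xi\ne0$ and write $-L_k^T\xi/a_n=s_kw_k$ with $s_k>0$ and $|w_k|=1$. Let $R=1/|G_k^Tw_k|$. The conditional characteristic function of the $k$th term is

$$\varphi_k=\mathbb E_{k-1}\,e^{is_kw_k^TG_k\varepsilon_k}=\mathbb E_{k-1}\,e^{-s_k^2/(2R^2)}.$$

We may ignore finitely many $k$. The estimates below are uniform in $n\ge k$, since $s_k\le C/\sqrt k$. Split $1-\varphi_k$ according to whether $R>m_k^{-2}$.

By (6), $m_k^8\,\mathbb P_{k-1}(\|G_k\|>T)\to0$. Hence $\mathbb E_{k-1}[R^{-4};R>m_k^{-2}]\le C$, and $\mathbb E_{k-1}[R^{-2};R>m_k^{-2}]=|\nabla h(Z_{k-1})^{-T}w_k|^2+o(1)$. So this event contributes

$$\tfrac12s_k^2\big(w_k^T\Sigma w_k+o(1)+O(\sqrt{d_k})\big).\tag{16}$$

On $[0,m_k^{-2}]$ the density of $R$ is $f_{k,w_k}(0)(1+o(1))$, by Lemma 1(a). Since $\int_0^\infty(1-e^{-s^2/(2x^2)})\,dx=s\sqrt{\pi/2}$, the same integral over $[0,m_k^{-2}]$ equals $s\sqrt{\pi/2}+O(s^2m_k^2)$. By (5), the event $\{R\le m_k^{-2}\}$ therefore contributes

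$$s_kp_k\big(|\Pi w_k|+o(1)\big)+O(s_kd_k)+o(s_k^2).\tag{17}$$

Sum (16) and (17), using (15) and $\sum\sqrt{d_k}\le(n\sum d_k)^{1/2}$. This gives

$$\sum_{k\le n}(1-\varphi_k)=\frac n{2a_n^2}\xi^T\Sigma\xi+\frac{S_n}{a_n}|\Pi\xi|+o_p(1).$$

Moreover $\max_k|1-\varphi_k|\to0$. Thus $\prod_{k\le n}\varphi_k=\Phi_n+o_p(1)$, where $\Phi_n$ is the exponential on the right of (12). Note that $\Phi_n$ is bounded away from zero.

We finish with a standard device (Jacod and Shiryaev 2003, Chapter VIII). The products $\prod_{k\le j}\big(e^{is_kw_k^TG_k\varepsilon_k}/\varphi_k\big)$ form a martingale with mean one. Stop it just before the predictable quantity $|\prod_{k\le j}\varphi_k|$ falls below $|\Phi_n|/2$. The stopped martingale is bounded, and the probability of stopping by time $n$ tends to zero. Hence

$$\mathbb E\prod_{k\le n}e^{is_kw_k^TG_k\varepsilon_k}=\Phi_n+o(1).$$

Passing to subsequences along which $S_n/a_n$ converges shows that the normalized sums are tight. Now (15) and $a_{n+1}/a_n\to1$ give (12).

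*Step 4: the three consequences.* By (12) along the same subsequences, (2) holds if and only if $S_n=o(\sqrt n)$. Since $p_n$ is eventually nonincreasing, this is equivalent to $\sqrt n\,p_n\to0$, that is, to

$$m_n/\lambda-r\log m_n-\log n\to+\infty.$$

For large $m$, the function $m/\lambda-r\log m$ has derivative in $[1/(2\lambda),1/\lambda]$. At $m=\lambda(\log n+r\log\log n)$ it equals $\log n+O(1)$. This proves (i).

In case (ii), $S_n\sim2\kappa e^{-x/2}\sqrt n$. In case (iii), $S_n\sim np_n/(1-\beta)$ and $S_n/\sqrt n\to\infty$. Both conclusions follow from (12). □

The threshold in (i) concerns rare events, so one might expect it to depend on the whole noise law. However, $m_nc_n\to0$ is equivalent to $\sqrt{m_n}=o(N_n^{1/6})$, which is the range where moderate deviations are Gaussian. This gives a final extension.

**Theorem 4** Assume *C*.1–*C*.4 and (11). Suppose the simulation errors are i.i.d. with mean zero, covariance $\Gamma$, and a density bounded by $Ce^{-c|x|}$. Suppose also that $m_nc_n\to0$, even if $h$ is affine, and that $N_n$ is at most a power of $\log n$ for large $n$. Then (2) holds if and only if $m_n-\lambda(\log n+r\log\log n)\to+\infty$.

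*Proof.* We use two published results.

- (Richter 1958.) Take $N$ i.i.d. standardized random vectors with a bounded density and a moment generating function finite near zero. The density of their normalized sum, divided by the standard normal density, tends to 1 uniformly on $|x|=o(N^{1/6})$.
- (Rudelson and Vershynin 2015, Theorem 1.2.) If independent real variables have densities bounded by $K$, any linear combination with a unit coefficient vector has density bounded by $\sqrt2K$.

The columns of $W_k$ are now independent normalized sums of $N_k$ i.i.d. vectors. Fix a large $B_0$. On the ball $\|A_k-J_k(Z_{k-1})\|_F\le B_0$, Richter's theorem shows that the conditional density of $A_k$ is $1+o(1)$ times its Gaussian counterpart. Outside the ball, we claim that

$$\mathbb P_{k-1}\big(\|W_k\|_F>B_0\sqrt{m_k},\ \|G_k\|>t\big)\le Ce^{-m_k/\lambda}/t\qquad(t>0).\tag{18}$$

To see this, split $W_k$ into the contributions of two halves of the replications. On the event in (18), one half has norm above $B_0\sqrt{m_k}/2$. By Bernstein's inequality this has probability at most $Ce^{-cB_0^2m_k}$.

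Condition on that half and on all columns except column $j$. As in Lemma 1, the reciprocal length of row $j$ of $G_k$ is $|\nu^TA_ke_j|$, with $\nu$ now fixed. One-dimensional projections of the noise have uniformly bounded densities. So the other half gives $\nu^TA_ke_j$ a density at most $C\sqrt{m_k}$. A union bound over rows and halves proves (18) for large $B_0$. The same argument covers Gaussian errors.

Consequently (6) remains valid, and so do (7), Lemma 2 and Step 1. In Step 2, the law of $W_k$ changes whenever the nondecreasing sequence $N_k$ does, so $\sum_{k\le n}\|L_{k+1}-L_k\|=O(N_n)$. This multiplies (14) by at most a power of $\log n$, and (15) still holds.

In Step 3 we now have $\varphi_k=\mathbb E_{k-1}\psi(s_kG_k^Tw_k)$, where $\psi$ is the characteristic function of the noise. Since $1-\psi(y)=|y|^2/2+O(|y|^3)$, formula (16) is unchanged.

Let $\chi_k$ be the contribution of $\{R\le m_k^{-2}\}$ to $1-\varphi_k$. Let $\chi_k^\circ$ be the deterministic value of the same expression when $A_k$ is replaced by $H+m_k^{-1/2}W$ with $W$ Gaussian. Because the noise has a density, both $|1-\psi(y)|$ and $\mathrm{Re}(1-\psi(y))$ are comparable to $1-e^{-|y|^2/2}$. The calculation of (17) therefore gives

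$$|\chi_k^\circ|\le Cs_kp_k,\qquad\mathrm{Re}\,\chi_k^\circ\ge c\,s_kp_k\big(|\Pi w_k|-o(1)\big)-o(s_k^2).$$

If $d_k\le m_k^{-4}$, the two matrix densities have ratio $1+o(1)$ on the ball. Integrating (18) bounds the contribution from outside it by $Cs_ke^{-m_k/\lambda}$ for both matrices. Thus $|\chi_k-\chi_k^\circ|=o(s_kp_k)$. If $d_k>m_k^{-4}$, then (6) bounds both quantities by $Cs_k\bar u_k\le Cs_kd_k$. By (15), $\sum_{k\le n}|\chi_k-\chi_k^\circ|=o_p(1)$.

The rest of Step 3 now yields (12), with $S_n|\Pi\xi|/a_n$ replaced by $\sum_{k\le n}\chi_k^\circ$. This sum is $O(S_n/a_n)$, and its real part is at least $cS_n|\Pi\xi|/a_n-o(1)$. So (2) again holds if and only if $S_n=o(\sqrt n)$, and Step 4 completes the proof. □

## 3 CONCLUDING REMARKS

With unregularized derivative estimates, averaging and Newton scaling interact through rare, nearly singular estimates. The fast iterates forget these events, while the average accumulates them. Both resulting thresholds are set by $\lambda$, the asymptotic variance in the least well determined direction.

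As in Hashemi and Pasupathy (2012), rates here are counted in iterations, so the $2qN_n$ derivative calls at step $n$ are not charged. The results concern estimates formed afresh at each step and do not cover estimates pooled across steps.

We have not settled consistency when $m_n\sim2\lambda\log\log n$, the exact consistency threshold for nonlinear $h$, or the limit law below the range (11).
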